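# A Short Convergence Proof for the Distributed Actor-Critic Algorithm Based on Gradient Temporal Difference

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper gives an elementary proof of the convergence theorem of Stanković, Beko and Stanković for distributed off-policy Actor-Critic learning with a GTD(1) Critic. The mean Actor update is shown not to depend on the Critic parameters, so no two-time-scale analysis is needed. One averaging lemma replaces the ergodic theory of the trace variables and the martingale-problem method. The ODE limit is obtained under the original assumptions for the original network model, and also for a running Critic that is bounded or has a suitably restricted step size. The accompanying assertion about the stationary set is false as printed. Counterexamples are given and corrected forms are proved.**

## I. Introduction

Off-policy *Actor-Critic* (AC) methods improve a target policy from data generated by another policy. Maei [2] constructed such a method from the GTD(1) algorithm and an exact policy gradient. Stanković, Beko and Stanković [1] connected several copies of it by a random *consensus scheme*. Their main result [1, Theorem 2] states that the policy parameters converge weakly to the solution of an *ordinary differential equation* (ODE), and then stay near its stationary set.

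The proof sketched in [1] treats the states and the unbounded traces as a Feller Markov chain, uses the ergodic results of Yu [3], [4], and invokes the weak convergence theorems of Kushner and Yin [5], [6]. The same route is followed for distributed policy evaluation in [7], and a two-time-scale multi-task version of the algorithm is studied in [8]. The recent results of [9] allow unbounded traces without projection, but concern decreasing step sizes and globally stable equilibria.

We give a direct proof based on two observations. First, the mean Actor update is a telescoping series whose sum is the policy gradient *for every value of the Critic parameters*. The Critic therefore need not converge. Second, each term of the expanded update is a finite sum of products of a function of a few transitions and a slowly varying factor. Such products can be averaged over blocks. The only limit theorem used is the law of large numbers for a finite Markov chain, and only first moments of the traces are needed.

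Several ingredients have earlier sources. The gradient identity at the Critic's equilibrium is due to Maei [2]. In the on-policy case, Kimura and Kobayashi [10] observed that a full Actor trace makes the Critic a mere baseline. Truncation of traces is used in [3] and [11]. Block averaging and localization are classical [6], and the geometric consensus estimate appears in [5]. What we need of these ideas is proved below.

Two points in the printed theorem require care. It refers to the recursion with a running Critic, whereas the network model set up for its proof, [1, (10)], puts the Critic at equilibrium. We treat both, and show that the running Critic needs a restriction. Also, the assertion about the stationary set does not follow from the stated assumptions. We prove it for slowly growing starting times under a necessary and sufficient condition, and for arbitrary starting times under stability conditions.

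Sections II–IV describe the model, the Critic and the Actor. Section V contains the proof, and Section VI the counterexamples.

## II. Problem Formulation

There are $N$ agents, with common finite state and action sets $\mathcal S$ and $\mathcal A$. Agent $i$ observes the transitions $\xi_t^i=(s_t^i,a_t^i,s_{t+1}^i,R_{t+1}^i)$. The agents communicate over a digraph $\mathcal G$ through random row-stochastic matrices $A_t$.

Let $\mathcal H_t$ be generated by the initial states, all transitions before time $t$, and the whole sequence $\{A_k\}$, which is independent of the data by (A8) below. Given $\mathcal H_t$, the action $a_t^i$ is drawn from the *behavior policy* $\pi_b^i(\cdot|s_t^i)$ and the next state from $P(\cdot|s_t^i,a_t^i)$. The reward is drawn from a law with finite mean determined by $(s_t^i,a_t^i,s_{t+1}^i)$.

The *target policy* $\pi_w$ has transition matrix $P_w$ and expected reward vector $r_w$. With discount factors $\gamma(s)\in[0,1]$, put

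$$Q_w=P_w\,\mathrm{diag}\{\gamma(s)\},\qquad V_w=(I-Q_w)^{-1}r_w. \tag{1}$$

Let $\Phi$ be the matrix whose rows are the feature vectors $\varphi(s)^T$. The assumptions are numbered as in [1].

(A1) For every $w$, $I-Q_w$ is nonsingular, $P_w$ is irreducible, and every transition possible under $\pi_w$ is possible under each $\pi_b^i$.

(A2) The columns of $\Phi$ are linearly independent, and the last one consists of ones.

Each behavior chain is thus irreducible, with a positive stationary distribution $d^i$. As in [1], the ratio $\pi_w/\pi_b^i$ and $\log\pi_w$ are defined at every state-action pair, so both policies are positive.

We omit the agent index when possible and write $\gamma_t=\gamma(s_t)$, $\varphi_t=\varphi(s_t)$. Constants $C$ may change from line to line, but do not depend on the step sizes or on time indices.

## III. Critic

Let $D^i=\mathrm{diag}\{d^i\}$. The next assumption already follows from (A1) and (A2).

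(A3) The matrices $\Phi^TD^i\Phi$ are nonsingular.

The GTD(1) equilibrium $\bar\theta^i(w)$ is defined by

$$\Phi^TD^i\Phi\,\bar\theta^i(w)=\Phi^TD^iV_w. \tag{2}$$

By the last row of (2), the *local criterion* of [1] is

$$J^i(w)=d^{iT}\Phi\bar\theta^i(w)=d^{iT}V_w. \tag{3}$$

Define

$$\rho_t=\frac{\pi_{w_t}(a_t|s_t)}{\pi_b(a_t|s_t)},\qquad \delta_t=R_{t+1}+\theta_t^T(\gamma_{t+1}\varphi_{t+1}-\varphi_t).$$

The GTD(1) recursion, started from a fixed $\theta_0$ and $e_{-1}=0$, is

$$\theta_{t+1}=\theta_t+\alpha\rho_t\delta_te_t,\qquad e_t=\varphi_t+\gamma_t\rho_{t-1}e_{t-1}. \tag{4}$$

With $\beta$ denoting the Actor step size, we admit two Critics.

(C1) *Equilibrium Critic:* $\theta_t^i=\bar\theta^i(w_t^i)$. This is the model of [1, Section V-B].

(C2) *Running Critic:* $\theta_t^i$ follows (4), $\alpha^i\to0$ as $\beta\to0$, and $\max_{t\le T/\beta}|\theta_t^i|$ is bounded in probability for each $T$. Each step may be followed by projection onto a fixed ball containing $\theta_0^i$, which makes the boundedness automatic.

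No relation between $\alpha^i$ and $\beta$ is imposed in (C2). Corollary 1 treats (4) with neither projection nor a boundedness assumption.

## IV. Actor

### A. Policy Gradient

Let $\ell_t=\nabla\log\pi_{w_t}(a_t|s_t)$. The Actor uses

$$f_t=1+\gamma_t\rho_{t-1}f_{t-1},\qquad \tilde e_t=f_t\ell_t+\gamma_t\rho_{t-1}\tilde e_{t-1},\qquad g_t=\rho_t\delta_t\tilde e_t, \tag{5}$$

with zero initial traces. Put $\Pi_{k,t}=\prod_{l=k}^{t-1}\rho_l\gamma_{l+1}$. Induction gives $f_t=\sum_{k=0}^t\Pi_{k,t}$, $e_t=\sum_{k=0}^t\Pi_{k,t}\varphi_k$, and

$$g_t=\sum_{m=0}^t g_{t,m},\qquad g_{t,m}=\Pi_{t-m,t}\,\rho_t\delta_t\,(\ell_{t-m}+\dots+\ell_t). \tag{6}$$

Set $g_{t,m}=0$ for $m>t$.

Let $h_m^i(w,\theta)$ be the mean of $g_{t,m}^i$, $t\ge m$, when the parameters are held at $(w,\theta)$ and the behavior chain is stationary. The *mean update* is $\bar g^i=\sum_{m\ge0}h_m^i$.

*Lemma 1:* Let (A1) and (A2) hold and let $\pi_w$ be differentiable. Then $\bar g^i(w,\theta)=\nabla J^i(w)$ for all $w$ and $\theta$.

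*Proof:* Since $\nabla\rho_l=\rho_l\ell_l$, we have $g_{t,m}=\nabla_w(\Pi_{t-m,t}\rho_t\delta_t)$. The law of the data does not depend on $w$, and the expectation is a finite sum over states and actions. Hence, with $v=\Phi\theta$ held fixed,

$$h_m=\nabla_w\big[d^TQ_w^m(r_w+Q_wv-v)\big]=\nabla_w\big[d^T(Q_w^m-Q_w^{m+1})(V_w-v)\big].$$

The sum over $m<M$ equals $\nabla J(w)-\nabla_w[d^TQ_w^M(V_w-v)]$. The matrix $Q_w$ is substochastic and does not have the eigenvalue 1, so its powers decay geometrically. By the product rule, the last gradient tends to zero. ■

This is the mean update used in [1]. Indeed, for fixed $w$ we have $E\Pi_{t-m,t}=d^TQ_w^m\mathbf 1$, so the trace series extended over an infinite stationary past converge in mean. They define an invariant law of the state-trace chain. That law is unique, because the effect of the initial traces is $O((t+1)\Pi_{0,t})$, which tends to zero in probability.

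### B. Consensus Based Actor-Critic Algorithm

For weights $c^i>0$, the Actor recursion is

$$w_{t+1}^i=\sum_jA_t^{ij}\big(w_t^j+\beta c^jg_t^j\big). \tag{7}$$

The weights appear in the ODE of [1] but are omitted from the recursion printed there, which is the case $c^j=1$.

## V. Convergence Analysis

### A. Consensus Part

Let $\mathcal F_t=\sigma(A_k,\,k<t)$ and $\Psi_{t,k}=A_{t-1}\cdots A_k$, with $\Psi_{k,k}=I$. Define the row spread

$$\Delta_{t,k}=\max_{i,i',j}\big|\Psi_{t,k}^{ij}-\Psi_{t,k}^{i'j}\big|.$$

(A4) For some $\varsigma_0>0$, all diagonal entries and all nonzero entries of $A_t$ are at least $\varsigma_0$.

(A5) The digraph $\mathcal G$ is strongly connected.

(A6) There are $p_0>0$ and $t_0$ such that, for each $t$ and each arc $j\to i$, the probability given $\mathcal F_t$ that $A_l^{ij}>0$ for some $l\in[t,t+t_0]$ is at least $p_0$.

Lemma 2 shows from (A4)–(A6) that the rows of $\Psi_{t,k}$ have a common limit $\psi_k$ as $t\to\infty$.

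(A7) For a constant vector $\bar\psi$, $E\big|E[\psi_t|\mathcal F_k]-\bar\psi\big|\to0$ as $t-k\to\infty$.

(A8) The sequence $\{A_t\}$ is independent of the agents' data.

In [1], (A6) and (A7) are stated for a larger filtration. They imply the versions above by conditioning.

*Lemma 2:* The spread $\Delta_{t,k}$ is nonincreasing in $t$, and for some $\lambda<1$,

$$E[\Delta_{t,k}|\mathcal F_k]\le C\lambda^{t-k}. \tag{8}$$

Both $|\Psi_{t+1,k}^{ij}-\Psi_{t,k}^{ij}|$ and $|\psi_k^j-\Psi_{t,k}^{ij}|$ are at most $\Delta_{t,k}$. Moreover, $E[(\psi_k^j-\bar\psi^j)(\psi_t^j-\bar\psi^j)]\to0$ as $t-k\to\infty$.

*Proof:* The rows of $\Psi_{t+1,k}$ are convex combinations of those of $\Psi_{t,k}$, so their convex hulls are nested.

Choose a walk in $\mathcal G$ that starts at node 1 and visits every node. Let it have $L$ arcs, and put $B=L(t_0+1)$. Given $\mathcal F_t$, with probability at least $p_0^L$ its successive arcs are used in successive windows of length $t_0+1$. By (A4), every entry in the first column of $\Psi_{t+B,t}$ is then at least $\varsigma_0^B$, so $\Delta_{t+B,k}\le(1-\varsigma_0^B)\Delta_{t,k}$. This proves (8). The hulls therefore shrink almost surely to a point $\psi_k$, and the two entrywise bounds follow.

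Finally, let $l=\lfloor(k+t)/2\rfloor$. Replacing $\psi_k^j$ by the $\mathcal F_l$-measurable variable $\Psi_{l,k}^{1j}$ bounds the absolute value of the last expectation by

$$E\Delta_{l,k}+E\big|E[\psi_t^j|\mathcal F_l]-\bar\psi^j\big|,$$

which tends to zero. ■

### B. Properties of the Trace Variables

(A9) The maps $w\mapsto\pi_w(a|s)$ are twice differentiable.

(A10) The functions $\nabla\log\pi_w(a|s)$ and their derivatives are bounded.

By (1)–(3), these assumptions make $\bar\theta^i$ and $\nabla J^i$ locally Lipschitz.

*Lemma 3:* Let $\rho_t$ and $\ell_t$ be evaluated at $\mathcal H_t$-measurable parameters of norm at most $K$. Then $E\Pi_{k,t}\le C\sigma^{t-k}$, where $C$ and $\sigma<1$ depend only on $K$ and the model. If the parameter in $\delta_t$ is also bounded, then

$$E|g_{t,m}|\le C(m+1)\sigma^m,\qquad E|\rho_t\delta_te_t|\le C. \tag{9}$$

*Proof:* We have $E[\rho_l|\mathcal H_l]=1$, and $\rho_l\ge\rho_*>0$ by compactness. By (A1), some state has $\gamma(s)<1$. From any state, the behavior chain visits it within the next $B=|\mathcal S|$ steps with positive probability. Taking products over $k\le l<k+B$, we obtain

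$$1-E[\Pi_{k,k+B}|\mathcal H_k]=E\Big[\prod_l\rho_l\,\Big(1-\prod_l\gamma_{l+1}\Big)\Big|\mathcal H_k\Big]\ge\rho_*^B\,E\Big[1-\prod_l\gamma_{l+1}\Big|\mathcal H_k\Big]\ge\varepsilon$$

for a constant $\varepsilon>0$. Iteration gives the first claim, since any leftover factors have conditional mean at most one. The bounds (9) follow because $\ell_t$ is bounded, $\Pi_{k,t}$ is $\mathcal H_t$-measurable, and $E[\rho_t|\delta_t|\mid\mathcal H_t]\le C$. ■

### C. Averaging

Fix $T$ and put $n=\lfloor T/\beta\rfloor$. Call a random sequence $Y_k$, depending on $\beta$, *slow* if it is bounded by a constant and

$$\beta\sum_{k<n}E|Y_{k+1}-Y_k|\to0\qquad(\beta\to0).$$

We use the law of large numbers in the following form. For an irreducible finite chain, marked with actions and rewards as in Section II, time averages of a bounded function of finitely many consecutive transitions converge to its stationary mean. The convergence holds almost surely and in mean, from every initial state.

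*Lemma 4:* Let $X_k=\chi(\xi_{k-m}^j,\dots,\xi_k^j)$, with $X_k=0$ for $k<m$, where $\chi$ is integrable under the stationary law and has mean $\mu$. For every slow scalar sequence $Y_k$ and every $i$,

$$E\max_{t\le n}\Big|\beta\sum_{k<t}\big(\Psi_{t,k}^{ij}X_k-\bar\psi^j\mu\big)Y_k\Big|\to0\qquad(\beta\to0). \tag{10}$$

*Proof:* The law of any window of transitions is at most $1/\min_s d^j(s)$ times its stationary law. Truncating $\chi$ at a high level therefore changes (10) arbitrarily little, uniformly in $\beta$. After rescaling, we may assume $|X_k|,|Y_k|\le1$. Put

$$Z_k=\psi_k^jX_k-\bar\psi^j\mu=(\psi_k^j-\bar\psi^j)X_k+\bar\psi^j(X_k-\mu).$$

Consider averages over $M$ consecutive indices. Those of the first summand tend to zero in mean square: expand the square, factor the expectations by (A8), and use the last claim of Lemma 2. Those of the second tend to zero in mean by the law of large numbers, uniformly in the starting time by the Markov property. Thus

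$$\varepsilon_M=\sup_kE\Big|\frac1M\sum_{l=k}^{k+M-1}Z_l\Big|\to0.$$

We make three changes to the sum in (10), each with an error bound independent of $t$.

1. Replace $\Psi_{t,k}^{ij}$ by $\psi_k^j$. The error is at most $M+\sum_{k<n}\Delta_{k+M,k}$.
2. Split $[0,t)$ into consecutive blocks of length $M$ and drop the incomplete block. The error is at most $2M$.
3. Replace $Y_k$ by its value at the start of its block. The error is at most $2M\sum_{k<n}|Y_{k+1}-Y_k|$.

What remains is bounded by the sum of $|\sum_{k\in\text{block}}Z_k|$ over all complete blocks in $[0,n)$. Hence the left side of (10) is at most

$$3M\beta+CT\lambda^M+2M\beta\sum_{k<n}E|Y_{k+1}-Y_k|+T\varepsilon_M.$$

Let $\beta\to0$ and then $M\to\infty$. ■

The sequence $Y_k$ may depend arbitrarily on the data and the network. All estimates in Lemmas 2–4 are uniform under shifts of the time origin.

### D. Convergence Proof

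Put $J=\sum_i\bar\psi^ic^iJ^i$. By Lemma 1, the ODE of [1] is

$$\dot w=\sum_i\bar\psi^ic^i\,\bar g^i\big(w,\bar\theta^i(w)\big)=\nabla J(w),\qquad w(0)=w_0. \tag{11}$$

Its stationary set $\bar{\mathcal W}=\{w:\nabla J(w)=0\}$ is closed. Write $\mathcal N_\delta(\bar{\mathcal W})$ for its $\delta$-neighborhood, and let $W^\beta(\tau)$ be the stacked vector of the $w^i_{\lfloor\tau/\beta\rfloor}$. As the statement in [1] presupposes, the agents start from the common value $w_0$ and the solution of (11) exists for $\tau\ge0$.

*Theorem 1:* Let (A1)–(A10) hold, and let the iterates be generated by (7) with Critic (C1) or (C2).

a) For every $T$, as $\beta\to0$,

$$\max_i\sup_{\tau\le T}\big|w^i_{\lfloor\tau/\beta\rfloor}-w(\tau)\big|\to0\quad\text{in probability}.$$

In particular, $W^\beta$ is tight and converges weakly to $[w(\cdot)^T\cdots w(\cdot)^T]^T$.

b) Suppose that $\mathrm{dist}(w(\tau),\bar{\mathcal W})\to0$, which holds whenever $w(\cdot)$ is bounded. Then there are $T_\beta\to\infty$ such that

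$$\lim_{\beta\to0}P\big(w_t^i\notin\mathcal N_\delta(\bar{\mathcal W})\text{ for some }t\in[k_\beta,k_\beta+T_\beta/\beta]\big)=0 \tag{12}$$

for all $i$, all $\delta>0$, and all integers $k_\beta$ with $\beta k_\beta\to\infty$ and $\beta k_\beta\le T_\beta$. Conversely, this conclusion implies $\mathrm{dist}(w(\tau),\bar{\mathcal W})\to0$.

c) Suppose that all solutions of the ODE exist for $\tau\ge0$ and approach $\bar{\mathcal W}$, uniformly over bounded sets of initial values. Suppose also that the iterates and traces are bounded in probability uniformly in $t$ and $\beta$. In case (C2), let its bound hold uniformly over all windows of length $T/\beta$. Then, for every $k_\beta$ with $\beta k_\beta\to\infty$, there are $T_\beta\to\infty$ such that (12) holds for all $i$ and $\delta>0$.

*Proof of a):*

*1) Clipping.* Fix $K>\sup_{\tau\le T}|w(\tau)|+1$, and let $\hat w$ denote the projection of $w$ onto the ball of radius $K$ about the origin. Let $\hat\theta_t$ be $\bar\theta(\hat w_t)$ in case (C1), and the projection of $\theta_t$ onto the ball of a radius $K'$ in case (C2).

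Until the last step, consider the algorithm in which $\rho_t,\ell_t,\delta_t$ are evaluated at $\hat w_t,\hat\theta_t$. Lemma 3 applies to it, and (7) gives

$$w_t^i=w_0+\beta\sum_{k<t}\sum_jc^j\Psi_{t,k}^{ij}g_k^j. \tag{13}$$

*2) The parameters are slow.* By (13) and Lemma 2,

$$|w_{t+1}^i-w_t^i|\le\beta\sum_jc^j\Big(|g_t^j|+\sum_{k<t}\Delta_{t,k}|g_k^j|\Big).$$

The variable $g_k^j$ is determined by the data and $\mathcal F_k$. Thus (A8), (8) and (9) give $E[\Delta_{t,k}|g_k^j|]\le C\lambda^{t-k}$, whence $E|w_{t+1}^i-w_t^i|\le C\beta$.

Projections are nonexpansive, so $\hat w_t^i$ is slow. So is $\hat\theta_t^i$: in case (C1) it is a Lipschitz function of $\hat w_t^i$, and in case (C2) its mean increments are at most $C\alpha^i$ by (9).

*3) Averaging.* Fix an agent $j$ and a lag $m$. Put $y_k=(\hat w_{k-m},\dots,\hat w_k,\hat\theta_k)$, with $\hat w_l=\hat w_0$ for $l<0$. Once the states and actions in $\xi_{k-m},\dots,\xi_k$ are specified, $g_{k,m}$ is affine in $R_{k+1}$, with coefficients that are Lipschitz in $y_k$. There are finitely many such strings, so

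$$g_{k,m}=\sum_uX_k^uF^u(y_k)$$

is a finite sum. Here each $X_k^u$ is the indicator of a string, possibly multiplied by $R_{k+1}$, and each $F^u(y_k)$ is slow.

Let $\mu^u$ be the stationary mean of $X_k^u$. By the definition of $h_m$,

$$\Big|\sum_u\mu^uF^u(y_k)-h_m(\hat w_k,\hat\theta_k)\Big|\le C_m\sum_{l=k-m}^{k-1}|\hat w_{l+1}-\hat w_l|.$$

Lemma 4, applied coordinatewise, and Step 2 now give

$$E\max_{t\le n}\Big|\beta\sum_{k<t}\big(\Psi_{t,k}^{ij}g_{k,m}^j-\bar\psi^jh_m^j(\hat w_k^j,\hat\theta_k^j)\big)\Big|\to0.$$

The left side is at most $CT(m+1)\sigma^m$ by (9), which bounds $h_m^j$ as well. We may therefore sum over $m$ by dominated convergence. By Lemma 1 the Critic drops out, and (13) becomes

$$w_t^i=w_0+\beta\sum_{k<t}\sum_j\bar\psi^jc^j\nabla J^j(\hat w_k^j)+\eta_t^i,\qquad E\max_{t\le n}|\eta_t^i|\to0. \tag{14}$$

*4) Comparison with the ODE.* Let $z_t=\max_i|w_t^i-w(\beta t)|$. The maps $w\mapsto\nabla J^j(\hat w)$ are Lipschitz, and $w(\tau)$ lies inside the ball. Subtracting the integral form of (11) from (14) gives

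$$z_t\le\eta+C\beta\sum_{k<t}z_k,\qquad \eta=\max_{i,\,t\le n}|\eta_t^i|+C\beta.$$

By Gronwall's inequality, $\max_{t\le n}z_t\le e^{CT}\eta\to0$ in mean.

The clipped and original algorithms coincide up to and including the first exit from a ball. By what we have just proved, the probability that a clipped Actor exits by time $n$ tends to zero. In case (C2), the probability that an original Critic exits can be made arbitrarily small by the choice of $K'$. This proves the convergence in probability. Since the limit is continuous, weak convergence in the Skorokhod space follows, and with it tightness along every sequence $\beta\to0$. ■

*Proof of b):* Along (11), $dJ/d\tau=|\nabla J|^2$. If $w(\cdot)$ is bounded, this derivative is integrable and Lipschitz in $\tau$, so it tends to zero. Every limit point of $w(\cdot)$ then lies in $\bar{\mathcal W}$.

By a) and a diagonal choice, there are $T_\beta\to\infty$ such that the convergence in a) holds on $[0,2T_\beta]$. Together with $\mathrm{dist}(w(\tau),\bar{\mathcal W})\to0$, this gives (12).

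Conversely, suppose $\mathrm{dist}(w(\tau_l),\bar{\mathcal W})\ge2\delta$ for some $\tau_l\to\infty$. Take $k_\beta=\lfloor\tau_{l(\beta)}/\beta\rfloor$, with $l(\beta)\to\infty$ sufficiently slowly. By a), the probability in (12) tends to one. ■

*Proof of c):* Fix $\delta,T,\varepsilon>0$. Choose $K_0$ so that, at any given time, the Actor iterates and the inherited traces have norm at most $K_0$ with probability at least $1-\varepsilon$. Choose $S>0$ so that all solutions with $|w(0)|\le K_0$ lie in $\mathcal N_{\delta/2}(\bar{\mathcal W})$ from time $S$ on.

Move the time origin to $k_\beta-\lceil S/\beta\rceil$. On the event that the inherited values exceed $K_0$, reset them to zero. The proof of a) applies on the horizon $S+T+1$, with two extra terms.

- The inherited traces add to $g_t$ and to $\rho_t\delta_te_t$ a term of mean norm at most $C(t+1)\sigma^t$, by Lemma 3. Its contribution to (13) is $O(\beta)$ in mean, uniformly in $t$.
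- The first term of (13) becomes $\sum_j\Psi_{t,0}^{ij}w_0^j$. It is within $NK_0\Delta_{t,0}$ of $w_0:=\sum_j\psi_0^jw_0^j$. This adds $C\lambda^t$ to the increment bound in Step 2, so the parameters remain slow.

Start the ODE at this random $w_0$, for which $|w_0|\le K_0$. All such solutions have a common bound on the horizon; let $K$ exceed it by more than $NK_0+1$. Step 4 then gives

$$z_t\le NK_0\Delta_{t,0}+C\Big(\eta+\beta\sum_{k<n}\Delta_{k,0}\Big).$$

By (8), the second term tends to zero in mean. The first is at most $NK_0$, and its maximum over $t\ge S/\beta$ tends to zero in mean. The clipping is removed as before.

Hence the probability in (12), with $T$ in place of $T_\beta$, has upper limit at most $\varepsilon$, and so tends to zero. A diagonal choice over $T\to\infty$ and $\delta\to0$ completes the proof. ■

*Corollary 1:* Under (A1)–(A10), there are $\kappa_\beta\to\infty$ such that a) and b) hold for the unprojected recursion (4) whenever $\alpha^i\le\kappa_\beta\beta$. No boundedness assumption is needed.

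*Proof:* First let $\alpha^i\le\kappa\beta$ for a fixed $\kappa$. In the clipped algorithm,

$$1+|\theta_{t+1}|\le(1+|\theta_t|)\big(1+C\kappa\beta\,|e_t|\,(1+|R_{t+1}|)\big).$$

By Lemma 3, $E\log(1+\max_{t\le n}|\theta_t|)$ is bounded independently of $\beta$ and $K'$. A large $K'$ thus makes an exit of the Critic improbable, which is all that Step 4 requires.

So a) holds for every choice of step sizes with $\alpha^i\le\kappa\beta$, and hence uniformly over these choices. A diagonal choice gives $\kappa_\beta$. Part b) follows from a) as before. ■

## VI. Counterexamples

Each example has one agent, one state, $\varphi=1$, $c^1=1$ and $w_0=0$, and satisfies (A1)–(A10).

*Example 1: the stationary set can be empty.* Take $\gamma=0$, two actions with rewards 1 and 0, uniform behavior, and $\pi_w(1)=1/(1+e^{-w})$. Then $J(w)=\pi_w(1)$ has no stationary point, and the probability in (12) equals one for all $k_\beta$ and $T_\beta$. Thus the second assertion of [1, Theorem 2] is false without a further hypothesis.

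*Example 2: bounded iterates do not give (12) for every $k_\beta$.* Take Critic (C1), $\gamma=0$, three actions with rewards $1,0,0$, and uniform behavior. On $[-2,2]$ let

$$\pi_w=\Big(p,\ \frac{1-p}2+\frac w{100},\ \frac{1-p}2-\frac w{100}\Big),\qquad p=\frac13+\frac{w^2}{100}.$$

Extend $\pi_w$ to a smooth positive policy that is locally constant outside $[-3,3]$. The iterates are then bounded, $J(w)=\pi_w(1)$, and $\bar{\mathcal W}\cap[-2,2]=\{0\}$.

While $|w_t|\le1$, we have $w_{t+1}=bw_t+\beta M_t$ with $b=1+\beta/50$. The $M_t$ are bounded martingale differences. Their conditional variances are bounded below, since the updates $g_t$ for actions 2 and 3 differ by at least $1/50$. After an exit from $[-1,1]$, continue this linear recursion with independent fair signs, and call the resulting process $y_t$.

Let $k=k_\beta$ be the least integer with $\beta b^{2k}\ge\varepsilon$. Then $\beta k_\beta\to\infty$. For small $\beta$, the martingale $Z_t=b^{-t}y_t$ satisfies

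$$c\beta\le EZ_k^2\le C\beta,\qquad EZ_k^4\le C\beta^2,$$

by orthogonality and Azuma's inequality, with constants independent of $\varepsilon$. The Paley–Zygmund inequality gives $P(y_k^2\ge c\varepsilon/2)\ge c'>0$. Doob's inequality gives $P(\max_{t\le k}|y_t|>1)\le2C\varepsilon$.

For a small fixed $\varepsilon$, it follows that $\sqrt{c\varepsilon/2}\le|w_{k_\beta}|\le1$ with probability bounded away from zero. So (12) fails.

*Example 3: $\beta\ll\alpha\to0$ does not suffice for the unprojected running Critic.* Take $\gamma=1/2$, two actions, $\pi_b(1)=1/8$ and $\pi_w(1)=(5+\sin w)/8$. Let the rewards be independent fair signs, so that $w(\tau)\equiv0$. Put $\alpha=2^{-m}$ and $\beta=2^{-16m}$, with $m\to\infty$.

Call step $t$ *bad* if $a_t=1$ and $R_{t+1}\theta_t\le0$. This has conditional probability at least $1/16$. A given block of $3m$ steps is therefore entirely bad with conditional probability at least $2^{-12m}$. With probability tending to one, such a run occurs before time $1/\beta$.

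Along the run, $4\le\rho_t\le6$ and $|\delta_t|=1+|\theta_t|/2$, while $e_t=f_t$ at least doubles at each step. By (4), $|\delta_{t+1}|\ge(2\alpha f_t-1)|\delta_t|$ within the run. After $2m$ steps the factor is at least $2^m$, so $|\delta_t|\ge2^{m(m-2)}$ at the last two steps.

Suppose that $|w_t|\le1$ for all $t\le1/\beta$. At the last step of the run,

$$\tilde e_t-\tfrac12\rho_{t-1}\tilde e_{t-1}=f_t\ell_t\ge1/12,$$

so one of these two traces has absolute value at least $1/48$. The corresponding Actor increment is at least $2^{m(m-18)}/12$ in absolute value, a contradiction for large $m$. Hence the Actor leaves $[-1,1]$ by time $1/\beta$ with probability tending to one, and the ODE limit fails.

## VII. Conclusion

The ODE limit of the distributed AC algorithm of [1] follows from a telescoping identity, two geometric estimates, block averaging and Gronwall's inequality. The Critic has no effect on the limit as long as it stays bounded and varies slowly. The examples show that the running Critic and the assertion about the stationary set both need conditions beyond (A1)–(A10). Finding the largest admissible growth of $\alpha/\beta$ for the unprojected Critic is left open.
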